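# Sup-norm minimax risk under arbitrary designs and the limits of boundary correction in Hölder regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian regression with known variances over a known Hölder ball of any order $\beta>0$ in dimension $d$. For every design and every sample size, the minimax sup-norm risk equals an explicit threshold, up to an error of the order of the largest pointwise minimax risk. When $\beta>1$, the set on which the error is measured must satisfy a thickness condition, which holds for convex bodies and Lipschitz domains. We deduce the exact asymptotic constant on convex polytopes and smooth convex bodies, for random designs whose ratio of density to variance is a positive continuous function times a nonnegative power of the distance to the boundary. The constant is a maximum over the faces of the domain. For a uniform design and constant variance, no estimator attains the interior constant on the whole domain unless $d=1$, or $d=2$ and $\beta\le1$. On a cube, the edges determine the risk.

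**Résumé.** En régression gaussienne sur une boule de Hölder connue, et pour tout plan d'expérience, nous déterminons le risque minimax uniforme à une erreur près de l'ordre du plus grand risque minimax ponctuel (sous une condition d'épaisseur si $\beta>1$). Nous en déduisons la constante exacte sur les polytopes convexes et les corps convexes lisses, pour des plans aléatoires réguliers. Pour un plan uniforme et une variance constante, aucune correction n'y supprime l'effet de bord, sauf si $d=1$, ou si $d=2$ et $\beta\le1$.

**Key words:** Boundary effects; Exact constant; Kernel regression; Minimax risk; Sup-norm.

**AMS 2020 Mathematics Subject Classification:** 62G08; 62C20; 62G15.

## 1. Introduction

Consider $n$ observations of a real response and of a covariate in $\mathbb R^d$, related by

$$Y_i=m(X_i)+\sigma_i\xi_i,\qquad i=1,\dots,n.\tag{1}$$

The $\sigma_i>0$ are known and, given the design $X_1,\dots,X_n$, the $\xi_i$ are independent standard normal variables. All risks below are conditional on the design. The function $m$ lies in a known Hölder ball of order $\beta$. Its classical kernel estimator is the Nadaraya–Watson ratio

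$$m_n(x)=\frac{\sum_i K((X_i-x)/h)\,Y_i}{\sum_i K((X_i-x)/h)}.\tag{2}$$

This estimator loses accuracy near the boundary of the support. Remedies include boundary kernels (Gasser and Müller, 1979), the generalized jackknife (Rice, 1984), reflection (Schuster, 1985) and local linear fitting (Fan, 1992). Following Karunamuni and Alberts (2005), Kheireddine, Sayah and Yahia (2015) combined reflection with a transformation of the covariate. Their aim was to restore the interior order of bias at almost no cost in variance. Cheng, Fan and Marron (1997) and Gao (2018) found optimal linear estimators at a single end point, and Bertin and Klutchnikoff (2026) studied pointwise rates of density estimation on irregular domains.

We ask how much of the boundary effect remains after the best possible correction, linear or not. The sup-norm suits this question, because it does not average a thin boundary layer away and because it governs confidence bands.

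For regular designs the sup-norm rate is $(\log n/n)^{\beta/(2\beta+d)}$ (Stone, 1982). For $d=1$, the exact constant is due to Korostelev (1993) when $\beta\le1$, and to Donoho (1994a) for all $\beta$ in white noise. Bertin (2004a) and Gaïffas (2007) treated univariate random designs with positive density. Bertin (2004b) studied white noise in several variables, with smoothness at most one in each, and computed the constant from the interior extremal function. For degenerate univariate designs, Gaïffas (2009) obtained rates. For an arbitrary design, there is a nearly exact theory for one linear functional (Donoho, 1994b; Armstrong and Kolesár, 2018), and estimates of many functionals can be combined with guarantees up to logarithmic factors (Juditsky and Nemirovski, 2020).

Our first result holds for every design, every $n$, every $d$ and every $\beta$, under a thickness condition on the target set when $\beta>1$. It gives the minimax sup-norm risk up to an additive error of the order of the largest pointwise minimax risk. The formula is therefore asymptotically exact whenever the sup-norm risk is of larger order than the pointwise risk.

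We then evaluate the formula on convex polytopes and smooth convex bodies. For a uniform design and constant variance, the boundary determines the leading constant as soon as $d\ge3$, or $d=2$ and $\beta>1$. For twice differentiable functions of two covariates, it costs more than half of the sample, whatever correction is used.

Three ingredients are borrowed. The pointwise estimators are those of Donoho (1994b), the prior with independent signs is that of Korostelev (1993), and the interpolation step uses the norming set argument of Jetter, Stöckler and Ward (1999). A competition between the dimension and the angle of a face is also known in stochastic geometry (Dette and Henze, 1989; Penrose, 2023). The main new step is to localize the least favourable functions of an arbitrary design without losing the constant.

Section 2 defines the estimator and states the results. Section 3 gives numerical values, and Section 4 contains the proofs.

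## 2. Main results

Write $\beta=\ell+\alpha$, with $\ell$ an integer and $0<\alpha\le1$. Let $D\subset\mathbb R^d$ be a closed convex set with nonempty interior that contains the design; $D=\mathbb R^d$ is allowed. With $|\cdot|$ the Euclidean norm of vectors and tensors, and $L>0$, put

$$[g]_D=\sup_{x\ne y\in D}\frac{|\nabla^\ell g(x)-\nabla^\ell g(y)|}{|x-y|^\alpha},\qquad \Sigma=\{g\in C^\ell(D):[g]_D\le L\}.$$

The error is measured on a bounded set $T\subset D$ with at least two points. We assume that, for some $\kappa\ge1$,

$$\sup_{B(t,r)}|P|\le\kappa\sup_{T\cap B(t,r)}|P|\tag{3}$$

for all $t\in T$, all $0<r\le\operatorname{diam}T$ and all polynomials $P$ of degree at most $\ell$. For $\beta\le1$ every set satisfies (3). For $\beta>1$ it suffices that each $T\cap B(t,r)$ contain a ball of radius proportional to $r$. This is true of convex bodies and Lipschitz domains.

Let $w:T\to[1,\kappa]$ be any function, and define

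$$\|g\|_T=\sup_{t\in T}\frac{|g(t)|}{w(t)},\qquad \|g\|_n^2=\sum_{i=1}^n\frac{g(X_i)^2}{\sigma_i^2},\qquad \mathcal R=\inf_{\tilde m}\sup_{m\in\Sigma}E_m\|\tilde m-m\|_T .$$

The infimum is over all estimators. The ordinary sup-norm corresponds to $w\equiv1$. Other choices describe, for instance, bands that widen near the boundary.

For $t\in T$ and $\delta>0$ let

$$u_t(\delta)=\min\{\|g\|_n:\ g\in\Sigma,\ g(t)=\delta w(t)\},\tag{4}$$

and let $g_t$ be a minimizer. With the bandwidth $h=(\delta/L)^{1/\beta}$, define

$$Z(\delta)=\sup_S\sum_{t\in S}e^{-u_t(\delta)^2/2},\qquad \delta^*=\inf\{\delta>0:Z(\delta)\le1/2\}.\tag{5}$$

The supremum is over the $h$-separated sets $S\subset T$, that is, the sets whose points are at mutual distance at least $h$. The function $Z$ is nonincreasing. Finally let

$$\rho=\sup\{\|g\|_T:\ g\in\Sigma,\ \|g\|_n\le1\}.\tag{6}$$

This is the order of the largest pointwise minimax risk. With $\bar\Phi$ the standard normal tail,

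$$\bar\Phi(1)\,\rho\le\sup_{t\in T}\ \inf_{\tilde\theta}\ \sup_{m\in\Sigma}E_m\frac{|\tilde\theta-m(t)|}{w(t)}\le2\rho.\tag{7}$$

In particular $\mathcal R=\infty$ when $\rho=\infty$, so we assume $\rho<\infty$.

Our estimator has the form (2), with the kernel replaced by the extremal function of (4). Take $\delta=\delta^*+2\rho$ and put

$$\hat\theta_s=\frac{\sum_i\sigma_i^{-2}g_s(X_i)Y_i}{\sum_i\sigma_i^{-2}g_s(X_i)},\qquad \hat m(t)=\sum_{s\in N}a_s(t)\,\hat\theta_s.\tag{8}$$

The finite set $N\subset T$ and the interpolation coefficients $a_s(t)$ are specified in Section 4. They do not depend on the responses.

**Theorem 1.** *Assume (3) and $\rho<\infty$. There is a constant $C$, depending only on $d$, $\beta$ and $\kappa$, such that for every $n$ and every design the estimator (8) satisfies*

$$\sup_{m\in\Sigma}P_m\big(\|\hat m-m\|_T>\delta^*+C\rho(1+z)\big)\le e^{-z^2/2},\qquad z\ge0,\tag{9}$$

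*and every estimator $\tilde m$ satisfies*

$$\inf_{m\in\Sigma}P_m\big(\|\tilde m-m\|_T<\delta^*-C\rho\big)\le e^{-\delta^*/\rho}.\tag{10}$$

*Moreover,*

$$|\mathcal R-\delta^*|\le C\rho.\tag{11}$$

We now specialize. Let $w\equiv1$, and let $D=\Omega$ be either a convex polytope with nonempty interior or, for $d\ge2$, a convex body with $C^1$ boundary. Let the $X_i$ be independent with density $f$ on $\Omega$, and let $\sigma_i=\sigma(X_i)$, where $\sigma$ is bounded away from $0$ and $\infty$. Assume that

$$f(x)/\sigma^2(x)=q(x)\operatorname{dist}(x,\partial\Omega)^\gamma,\tag{12}$$

where $q$ is continuous and positive on $\Omega$ and $\gamma\ge0$. If $\gamma>0$, assume also that $d\ge2$.

The *faces* of a polytope are its nonempty closed faces, including $\Omega$ itself. The faces of a smooth body are $\Omega$ and $\partial\Omega$. Let $\Gamma_F$ be the tangent cone of $\Omega$ at a relative interior point of the face $F$. Up to a rotation, it depends only on $F$. For a closed convex cone $\Gamma$ with nonempty interior, set

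$$I(\Gamma)=\min\Big\{\int_\Gamma G(y)^2\operatorname{dist}(y,\partial\Gamma)^\gamma\,dy:\ G(0)=1,\ [G]_\Gamma\le1\Big\}.\tag{13}$$

For $\Gamma=\mathbb R^d$, the weight in (13) is $1$ if $\gamma=0$, and we put $I(\mathbb R^d)=\infty$ if $\gamma>0$.

**Theorem 2.** *Under these conditions, let $T=\Omega$ and $a=2\beta+d+\gamma$. For almost every design sequence, as $n\to\infty$,*

$$\mathcal R\sim Lh_{opt}^\beta,\qquad h_{opt}=\Big(\frac{2A\log n}{aL^2n}\Big)^{1/a},\qquad A=\max_F\frac{\dim F}{I(\Gamma_F)\,\min_Fq}.\tag{14}$$

*The estimator (8) attains this risk. Its maximal risk remains at most $(1+o(1))Lh_{opt}^\beta$ if, given the design, the $\xi_i$ are only independent with mean $0$, variance $1$ and $E|\xi_i|^k\le k!B^{k-2}/2$ for all $k\ge3$ and a fixed $B$.*

*If instead $T$ is a convex body in the interior of $\Omega$ and $\gamma=0$, then (14) holds in model (1) with $A$ replaced by $A_0=d/(I(\mathbb R^d)\min_Tq)$.*

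Thus $A/A_0$ is the factor by which the sample size must grow to obtain the interior accuracy on the whole domain.

**Theorem 3.** *In the setting of Theorem 2, let $\gamma=0$ and let $q$ be constant.*

*(a) We have $A=A_0$ if $d=1$, or if $d=2$ and $\beta\le1$. In all other cases $A>A_0$.*

*(b) If $\Omega$ is a cube, the maximum in (14) is attained at the edges, and $A/A_0\ge2^{d-1}/d$. For $d\ge2$, equality holds if and only if $\beta\le1$.*

*(c) If $d=\beta=2$, then $A/A_0>2$.*

**Remark 1.** For $\beta\le1$ and $w\equiv1$, we may take $g_t(x)=(\delta-L|x-t|^\beta)_+$, because every competitor in (4) is at least as large in absolute value. Then $\hat\theta_s$ is the Nadaraya–Watson estimator with kernel $(1-|y|^\beta)_+$ and weights $\sigma_i^{-2}$. The same kernel solves (13). For $\gamma=0$ this gives

$$I(\Gamma)=\frac{2\beta^2}{(\beta+d)(2\beta+d)}\operatorname{vol}\big(\Gamma\cap B(0,1)\big).\tag{15}$$

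For $d=1$, (14) and (15) return Korostelev's constant.

**Remark 2.** If $\delta<\rho$, then some $u_t(\delta)\le1$, so $Z(\delta)>1/2$. Hence $\delta^*\ge\rho$. With (7) and (11), this shows that $\mathcal R$ and $\delta^*$ always have the same order. When a single point is as hard in order as all of $T$, Theorem 1 gives only that order. We do not determine the constant in that case.

**Remark 3.** Condition (3) cannot simply be dropped. Take $d=\beta=2$, $L=1$, $D=\mathbb R^2$, $w\equiv1$ and $T=[0,1]\times\{\varepsilon^2\}$. Observe $m$ at $(0,\varepsilon^2)$ with noise level $\varepsilon$, and on a grid of step about $\varepsilon$ in $[0,1]\times\{0\}$ with noise level $\varepsilon^2$. Linear interpolation on the grid, shifted by a constant to match the first observation, has risk $O(\varepsilon)$. So $\mathcal R$ and $\rho$ are $O(\varepsilon)$. But the function $\delta x_2/\varepsilon^2$ gives $Z(\delta)\ge\delta^{-1/2}e^{-\delta^2/(2\varepsilon^2)}$, so $\delta^*/\varepsilon\to\infty$ as $\varepsilon\to0$.

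## 3. Numerical results

The values in this section are computed from the formulas above, without simulation. Take a uniform design, constant variance and $\beta\le1$. By (15),

$$\frac A{A_0}=\max_F\frac{\dim F}{d\,\vartheta_F},$$

where $\vartheta_F$ is the fraction of the unit ball that lies in $\Gamma_F$. Table 1 lists this factor, and the ratio $(A/A_0)^{1/(d+2)}$ of the two risks for $\beta=1$.

| Domain | Faces attaining the maximum | $A/A_0$ | Risk ratio |
|---|---|---|---|
| Interval | interior | 1 | 1 |
| Square or disc | interior and boundary | 1 | 1 |
| Ball, $d=3$ | boundary | 1.333 | 1.059 |
| Cube, $d=3$ | edges and 2-faces | 1.333 | 1.059 |
| Regular tetrahedron | edges | 1.701 | 1.112 |
| Cube, $d=5$ | edges and 2-faces | 3.2 | 1.181 |
| Cube, $d=10$ | edges and 2-faces | 51.2 | 1.388 |

**Table 1.** Cost of the boundary after the best possible correction.

Theorem 2 also gives exact constants for vanishing densities. On the unit disc, take $f(x)=3(1-|x|)/\pi$, constant $\sigma$ and $\beta=1$. Then $a=5$, the half-plane has $I=1/15$, and

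$$\mathcal R\sim\big(2\pi\sigma^2L^3\,n^{-1}\log n\big)^{1/5}.$$

## 4. Proofs

Until the proof of Theorem 2, constants depend only on $d$, $\beta$ and $\kappa$. Let $P_tg$ be the Taylor polynomial of degree $\ell$ of $g$ at $t$. Since $D$ is convex,

$$|\nabla^j(g-P_tg)(x)|\le[g]_D\,|x-t|^{\beta-j},\qquad 0\le j\le\ell.\tag{16}$$

For polynomials of degree at most $\ell$, equivalence of norms gives

$$\sup_{B(t,2r)}|\nabla^jP|\le Cr^{-j}\sup_{B(t,r)}|P|.\tag{17}$$

Applying (6) to $g/\max(1,\|g\|_n)$, we get

$$\|g\|_T\le\rho\max(1,\|g\|_n)\quad(g\in\Sigma),\qquad\text{hence}\qquad u_t(\delta)\ge\delta/\rho\quad(\delta>\rho).\tag{18}$$

In particular $\delta^*<\infty$.

Let $K_t\subset\mathbb R^n\times\mathbb R$ be the image of $\Sigma$ under $g\mapsto\big((g(X_i)/\sigma_i)_i,\ g(t)/w(t)\big)$. It is convex and symmetric. By (16) and the Arzelà–Ascoli theorem, it is the sum of a linear subspace and a compact set. It is therefore closed, and the minimum in (4) is attained.

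**Lemma 1.** *Let $\delta>\rho$, $u_t=u_t(\delta)$ and $\zeta_t=u_t^{-1}\sum_ig_t(X_i)\xi_i/\sigma_i$. Then $\hat\theta_t$ in (8) is well defined, $\zeta_t$ is standard normal, and for all $m\in\Sigma$,*

$$\frac{|\hat\theta_t-m(t)|}{w(t)}\le\delta+\frac{\delta}{u_t}(|\zeta_t|-u_t)_+\le\delta+\rho\,(|\zeta_t|-u_t)_+ .$$

*Proof.* The set $K_t$ does not meet the open convex set $\{(z,y):|z|<u_t,\ y>\delta\}$. By separation there is $(\lambda,c)\ne0$, with $c\ge0$, such that $cy-\lambda\cdot z\le c\delta-|\lambda|u_t$ on $K_t$. Since $0\in K_t$ and $u_t>0$, we have $c>0$. Normalize so that $c=1$. By symmetry,

$$\Big|\frac{g(t)}{w(t)}-\sum_i\frac{\lambda_ig(X_i)}{\sigma_i}\Big|\le\delta-|\lambda|u_t,\qquad g\in\Sigma.$$

Taking $g=g_t$ forces equality in the Cauchy–Schwarz inequality, so $\lambda_i=|\lambda|g_t(X_i)/(\sigma_iu_t)$. Taking large constants for $g$ gives $w(t)\sum_i\lambda_i/\sigma_i=1$. Hence the denominator in (8) is positive and $\hat\theta_t/w(t)=\sum_i\lambda_iY_i/\sigma_i$. The error of this estimator is at most $\delta-|\lambda|u_t+|\lambda||\zeta_t|$, and $|\lambda|\le\delta/u_t\le\rho$. ∎

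**Proof of (7).** The upper bound follows from Lemma 1 as $\delta\downarrow\rho$. For the lower bound, the best test between $g$ and $-g$ has average error probability $\bar\Phi(\|g\|_n)$, and an estimate with the wrong sign errs by at least $|g(t)|$. ∎

For $0<r\le\operatorname{diam}T$ and $\eta>0$, tile $\mathbb R^d$ by cubes of diameter $\eta r$. In each cube $Q$ that meets $T$, choose $s\in Q\cap T$ with $w(s)\le(1+\eta)\inf_{Q\cap T}w$. Let $N$ be the set of these points.

**Lemma 2.** *There is a constant $\eta_0\in(0,1]$ such that, for $\eta\le\eta_0$, there are coefficients $a_s(t)$ with*

$$\Big\|\sum_{s\in N}a_s\theta_s-m\Big\|_T\le(1+C\eta)\max_{s\in N}\frac{|\theta_s-m(s)|}{w(s)}+C\eta^{\beta\wedge1}Lr^\beta$$

*for all $m\in\Sigma$ and all real numbers $\theta_s$.*

*Proof.* Fix $t\in T$. Let $s_0\in N$ be the point of its cube, and let $N_t=N\cap B(t,2r)$. By (3) and (17), for $P$ of degree at most $\ell$,

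$$\sup_{B(t,r)}|P|\le\kappa\max_{N_t}|P|+C\eta\sup_{B(t,r)}|P|.$$

For small $\eta_0$ the last term can be absorbed into the left side. Then (17) gives $|P(t)-P(s_0)|\le C\eta\max_{N_t}|P|$. By the Hahn–Banach theorem there are numbers $c_s$, vanishing outside $N_t$, such that $P(t)-P(s_0)=\sum_sc_sP(s)$ for all such $P$ and $\sum_s|c_s|\le C\eta$.

Put $a_s(t)=c_s+1_{\{s=s_0\}}$. These coefficients reproduce $P_tm$, so by (16),

$$\Big|\sum_sa_s(t)m(s)-m(t)\Big|\le L(\eta r)^\beta+C\eta L(2r)^\beta.$$

It remains to use $w(s_0)\le(1+\eta)w(t)$ and $1\le w\le\kappa$. ∎

**Proof of (9).** Let $\delta=\delta^*+2\rho$, $U=\delta/\rho\ge2$ and $h=(\delta/L)^{1/\beta}$. Define $N$ and $a_s$ in (8) by Lemma 2, with

$$r=\min(h,\operatorname{diam}T),\qquad \eta=\eta_0U^{-1/(\beta\wedge1)}.$$

Since $\eta\le\eta^{\beta\wedge1}\le1/U$, Lemmas 1 and 2 give

$$\|\hat m-m\|_T\le\delta^*+C\rho(1+M),\qquad M=\max_{s\in N}(|\zeta_s|-u_s)_+.$$

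Each point of $N$ has at most $C\eta^{-d}$ points of $N$ within distance $h$. A greedy colouring therefore splits $N$ into at most $C\eta^{-d}$ sets that are $h$-separated. As $Z(\delta)\le1/2$,

$$\sum_{s\in N}e^{-u_s^2/2}\le C\eta^{-d}.\tag{19}$$

By (18), $u_s\ge U$. Hence, for $y\ge0$,

$$P(M>y)\le2\sum_{s\in N}e^{-(u_s+y)^2/2}\le C\eta^{-d}e^{-Uy-y^2/2}.$$

We have $C\eta^{-d}\le e^{C'U}$ for a constant $C'$. Taking $y=C'+z$ proves (9). ∎

For the lower bound we need to cut off the functions $g_t$ while almost preserving their Hölder constant.

**Lemma 3.** *Let $g\in\Sigma$, $t\in D$ and $R>0$ satisfy $|\nabla^jg(t)|\le LR^{\beta-j}$ for $0\le j\le\ell$. For every $U\ge1$ there is a smooth $\chi:\mathbb R^d\to[0,1]$, equal to $1$ near $t$ and vanishing outside $B(t,Re^U)$, such that $[\chi g]_D\le(1+C_0/U)L$, where $C_0$ is a constant.*

*Proof.* Take $t=0$ and write $\langle x\rangle=R+|x|$. Let $\chi(x)=\phi(U^{-1}\log(|x|/R))$, where $\phi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. By (16) and direct differentiation,

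$$|\nabla^jg(x)|\le CL\langle x\rangle^{\beta-j}\quad(0\le j\le\ell),\qquad|\nabla^j\chi(x)|\le CU^{-1}\langle x\rangle^{-j}\quad(1\le j\le\ell+1).$$

By Leibniz's rule, $\nabla^\ell(\chi g)=\chi\nabla^\ell g+W$, where

$$|W(x)|\le CLU^{-1}\langle x\rangle^\alpha,\qquad|\nabla W(x)|\le CLU^{-1}\langle x\rangle^{\alpha-1}.$$

For $x,y\in D$ with $|y|\le|x|$, the increment of $\nabla^\ell(\chi g)$ equals

$$\chi(x)\big(\nabla^\ell g(x)-\nabla^\ell g(y)\big)+\big(\chi(x)-\chi(y)\big)\nabla^\ell g(y)+\big(W(x)-W(y)\big).$$

The first term has norm at most $L|x-y|^\alpha$. Since $\chi$ is radial,

$$|\chi(x)-\chi(y)|\le\frac CU\log\Big(1+\frac{|x-y|}{\langle y\rangle}\Big)\le\frac CU\,\frac{|x-y|^\alpha}{\langle y\rangle^\alpha}.$$

So the second term is at most $CLU^{-1}|x-y|^\alpha$. The third term obeys the same bound. If $|x-y|\ge\langle x\rangle/2$, this follows from the estimate of $W$. Otherwise $\langle\cdot\rangle\ge|x-y|$ on the segment $[x,y]$, and it follows from the estimate of $\nabla W$. ∎

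**Proof of (10).** Let $\delta=\delta^*-\rho$ and $U=\delta/\rho$. A constant $K\ge2$ is fixed in Step 3. We may assume $U\ge K$, because otherwise the event in (10) is empty for $C\ge K+1$.

Let $h=(\delta/L)^{1/\beta}$. Since $Z(\delta)>1/2$, there is an $h$-separated set $S\subset T$ with

$$\sum_{t\in S}e^{-u_t^2/2}>1/2.$$

By (18), $u_t\ge U\ge2$. So $S$ has at least two points, and $h\le\operatorname{diam}T$.

*Step 1: localization.* By (18), $|g_t|\le\kappa\rho u_t\le\kappa\delta u_t$ on $T$. By (16), $|P_tg_t|\le C\delta u_t$ on $T\cap B(t,h)$. Then (3) and (17) give

$$|\nabla^jg_t(t)|\le Cu_tLh^{\beta-j}\le LR_t^{\beta-j}\quad(0\le j\le\ell),\qquad R_t=h(Cu_t)^{1/\alpha}.$$

Let $\chi_t$ be given by Lemma 3. It vanishes outside the ball $B_t=B(t,R_te^U)$. Since $2\le U\le u_t$, there is a constant $C_1$ such that

$$(2+2^{1+1/\alpha})R_te^U\le r_t:=he^{C_1u_t}.\tag{20}$$

*Step 2: selection.* Keep a point $t\in S$ with the smallest $u_t$. Remove it, together with all $s\in S$ such that $|s-t|<r_s$. Repeat with the remaining points until none is left. The set $S'$ of kept points satisfies $|s-t|\ge\max(r_s,r_t)$ for distinct $s,t\in S'$.

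Among the points removed together with $t$, at most $3^de^{dC_1(u_t+k+1)}$ have $u_s\in[u_t+k,u_t+k+1)$, because $S$ is $h$-separated. The sum of $e^{-u_s^2/2}$ over the points removed with $t$, including $t$, is thus at most

$$\sum_{k\ge0}3^de^{dC_1(u_t+k+1)-(u_t+k)^2/2}\le e^{-u_t^2/2+C_2u_t}$$

for a constant $C_2$. Therefore

$$\sum_{t\in S'}e^{-u_t^2/2+C_2u_t}>1/2.\tag{21}$$

*Step 3: the hypotheses.* The constants $C_0,C_1,C_2$ do not depend on $K$. Put $K=\max(C_0,2C_2+5)$ and $b_t=(1-K/U)\chi_tg_t$. Then

$$[b_t]_D\le L,\qquad b_t(t)=(\delta-K\rho)w(t),\qquad\|b_t\|_n\le u_t-K.$$

We claim that $m_\varepsilon=\sum_{t\in S'}\varepsilon_tb_t$ lies in $\Sigma$ for all signs $\varepsilon_t$. The balls $B_t$, $t\in S'$, are disjoint. So only pairs $x\in B_t\cap D$, $y\in B_s\cap D$ with $s\ne t$ need checking.

Let $R'$ be the larger of the two radii. The segment $[x,y]$ lies in $D$ and leaves $B_t$ within distance $2R'$ of $x$. Hence $|\nabla^\ell b_t(x)|\le L(2R')^\alpha$, and likewise for $\nabla^\ell b_s(y)$. By (20), $|x-y|\ge2^{1/\alpha}\cdot2R'$. So the sum of these two bounds is at most $L|x-y|^\alpha$, which proves the claim.

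*Step 4: testing.* Let the signs be independent and uniform. If $\|\tilde m-m_\varepsilon\|_T<\delta-K\rho$, then $\tilde m(t)$ has the sign $\varepsilon_t$ for every $t\in S'$. The $b_t$ have disjoint supports, so the likelihood factorizes. The probability of recovering all the signs is therefore at most

$$\prod_{t\in S'}\big(1-\bar\Phi(\|b_t\|_n)\big)\le\exp\Big(-\sum_{t\in S'}\bar\Phi(u_t-K)\Big).$$

Since $u_t\ge U\ge K\ge2C_2+5$,

$$\sqrt{2\pi}\,\bar\Phi(u_t-K)\ge e^{-(u_t-K+1)^2/2}\ge e^{-u_t^2/2+(K-1)u_t/2}\ge e^{2U}e^{-u_t^2/2+C_2u_t}.$$

By (21), the sum in the exponent is at least $e^{2U}/(2\sqrt{2\pi})\ge e^U\ge1+U=\delta^*/\rho$. This proves (10). ∎

**Proof of (11).** Integrating (9) gives $\mathcal R\le\delta^*+C\rho$. By (10),

$$\mathcal R\ge(\delta^*-C\rho)_+\big(1-e^{-\delta^*/\rho}\big)\ge\delta^*-(C+1)\rho.$$

This completes the proof of Theorem 1. ∎

Theorem 2 needs a compactness lemma. Applied to a minimizing sequence, the lemma also shows that the minimum in (13) is attained and positive. That minimum is finite, because a dilated smooth bump is admissible.

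**Lemma 4.** *Let $\Gamma$ be a closed convex cone with nonempty interior $\Gamma^\circ$. Let $D_n$ be closed convex sets that contain $0$ and eventually contain each compact subset of $\Gamma^\circ$. Let $p$ be continuous and positive on $\Gamma^\circ$, and let $\mu_n$ be measures on $D_n$ such that $\liminf\int\phi\,d\mu_n\ge\int\phi\,p$ for all nonnegative $\phi\in C_c(\Gamma^\circ)$. Suppose that*

$$G_n(0)=1,\qquad[G_n]_{D_n}\le1,\qquad J=\liminf\int G_n^2\,d\mu_n<\infty.$$

*Then there is $G$ with $G(0)=1$, $[G]_\Gamma\le1$ and $\int_\Gamma G^2p\le J$.*

*Proof.* If continuous functions $H_n$ converge to $H$ locally uniformly on $\Gamma^\circ$, then

$$\liminf\int H_n^2\,d\mu_n\ge\int H^2p.\tag{22}$$

Indeed, for $\varepsilon>0$ and $\psi\in C_c(\Gamma^\circ)$ with $0\le\psi\le1$, eventually $H_n^2\ge\psi\,(H^2-\varepsilon)_+$.

Pass to a subsequence along which $J$ is a limit. By (16) and the Arzelà–Ascoli theorem, we may assume that $G_n-P_0G_n$ converges in $C^\ell$ on compact subsets of $\Gamma^\circ$.

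If the polynomials $P_0G_n$ were unbounded, then $G_n$ divided by their norms would converge along a subsequence to a nonzero polynomial $P$. By (22) we would have $\int P^2p=0$, which is impossible. So a subsequence of $G_n$ converges to some $G$. This function extends to $\Gamma$ with $[G]_\Gamma\le1$, and (16) gives $G(0)=1$. Now apply (22). ∎

**Proof of Theorem 2.** Constants may now depend on the whole model, but not on $n$.

*Step 1: rescaling.* Let $\nu(Q)=\sum_i\sigma_i^{-2}1_{\{X_i\in Q\}}$, and let $\bar\nu(Q)$ be its expectation. Tile $\mathbb R^d$ by cubes of side $n^{-1/a}$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely, for all large $n$ and all these cubes,

$$|\nu(Q)-\bar\nu(Q)|\le\bar\nu(Q)/\log n+C\log^2n.$$

Fix such a design sequence. Fix $b>0$, define $h$ by $nL^2h^a=b\log n$, and let $\delta_b=Lh^\beta$.

For $t\in\Omega$ put $\Omega_t=(\Omega-t)/h$, and let $\nu_t$ be the image of $\nu/(nh^{d+\gamma})$ under $x\mapsto(x-t)/h$. Then

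$$u_t(\delta_b)^2=b\,J_n(t)\log n,\qquad J_n(t)=\min\Big\{\int G^2d\nu_t:\ G(0)=1,\ [G]_{\Omega_t}\le1\Big\}.\tag{23}$$

The corresponding image of $\bar\nu$ has density $p_t(y)=q(t+hy)\operatorname{dist}(y,\partial\Omega_t)^\gamma$ on $\Omega_t$.

The rescaled cubes have diameter $o(1)$, a fixed ball meets $O(\log n)$ of them, and $nh^{d+\gamma}\ge n^{2\beta/a}$ for large $n$. So, uniformly in $t$ and in functions $\phi\ge0$ that are bounded by a fixed constant and vanish outside a fixed ball,

$$(1-o(1))\int\phi_-\,p_t-o(1)\le\int\phi\,d\nu_t\le(1+o(1))\int\phi_+\,p_t+o(1).\tag{24}$$

Here $\phi_-$ and $\phi_+$ are the infimum and supremum of $\phi$ over the part of each rescaled cube that lies in $\Omega_t$.

*Step 2: lower bounds for $J_n$.* We claim that every sequence $t_n\in\Omega$, indexed by any infinite set of $n$, has a subsequence for which some face $F$ satisfies

$$\operatorname{dist}(t_n,F)=O(h),\qquad\liminf J_n(t_n)\ge I(\Gamma_F)\min_Fq.\tag{25}$$

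We may assume that $t_n\to x$.

For a polytope, write $\Omega=\{l_j\ge0\text{ for all }j\}$, where $l_j$ is the signed distance to the hyperplane of the $j$th facet. We may assume that each $l_j(t_n)/h$ converges in $[0,\infty]$. Let $\mathcal J$ be the set of indices with a finite limit, and let $F=\Omega\cap\{l_j=0,\ j\in\mathcal J\}$. This face contains $x$.

The function $\sum_{j\in\mathcal J}l_j$ is positive at every vertex outside $F$. So when $t_n$ is written as a convex combination of vertices, those outside $F$ have total weight $O(h)$. This gives $\operatorname{dist}(t_n,F)=O(h)$. For $y\in\Gamma_F^\circ$, the quantity $l_j(t_n+hy)/h$ is at least $\operatorname{dist}(y,\partial\Gamma_F)$ if $j\in\mathcal J$, and it tends to infinity otherwise.

For a smooth body, take $F=\Omega$ if $\operatorname{dist}(t_n,\partial\Omega)/h\to\infty$. Otherwise this ratio is bounded along a subsequence. We then take $F=\partial\Omega$, with $\Gamma_F$ the tangent half-space at $x$. Near $x$, the boundary is the graph over the tangent plane of a $C^1$ function whose gradient vanishes at $x$.

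In each case, $\Omega_{t_n}$ eventually contains every compact subset of $\Gamma_F^\circ$, and on $\Gamma_F^\circ$ the lower limit of $p_{t_n}$ is at least $q(x)$ times the weight in (13). If $F=\Omega$ and $\gamma>0$, this lower limit exceeds every constant. So (25) follows from (24), Fatou's lemma and Lemma 4.

Let $k(t)$ be the least dimension of a face within distance $h\log n$ of $t$. By (25) and the definition of $A$, uniformly in $t$,

$$J_n(t)\ge\max\{c_0,\ k(t)/A\}-o(1),\qquad c_0=\min_F\big(I(\Gamma_F)\min_Fq\big)>0.\tag{26}$$

An $h$-separated set has at most $Ch^{-k}\log^dn=n^{k/a+o(1)}$ points with $k(t)=k$. By (23) and (26),

$$Z(\delta_b)\le n^{-bc_0/2+o(1)}+\sum_{k=1}^dn^{k/a-bk/(2A)+o(1)}.$$

This tends to $0$ if $b>2A/a$.

*Step 3: upper bounds for $J_n$.* Let $F$ attain the maximum in (14), and let $k=\dim F\ge1$. Fix $\varepsilon>0$. Cut off a minimizer of (13) by Lemma 3, with $R$ and $U$ large, and dilate it slightly to restore the Hölder constant. This gives an admissible $G$ with compact support whose integral in (13) is at most $I(\Gamma_F)+\varepsilon$.

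For $t$ in the relative interior of $F$, convexity shows that $\Omega_t$ is contained in the tangent cone at $t$. After a rotation, $G$ is therefore admissible in (23), and the distance to $\partial\Omega_t$ is at most the distance to the boundary of the cone. By (24), uniformly in such $t$,

$$J_n(t)\le q(t)\big(I(\Gamma_F)+\varepsilon\big)+o(1).\tag{27}$$

Hence $J_n\le k/A+C\varepsilon$ on a fixed nonempty relatively open subset of $F$. That subset contains an $h$-separated set of $n^{k/a+o(1)}$ points. If $b<2A/a$ and $\varepsilon$ is small, it follows that $Z(\delta_b)\to\infty$.

*Step 4: conclusion.* Steps 2 and 3 give $\delta^*\sim Lh_{opt}^\beta$. For every $b>0$, (26) gives $\inf_tu_t(\delta_b)>1$ eventually, and hence $\rho\le\delta_b$. So $\rho=o(\delta^*)$. Theorem 1 now proves (14) and shows that (8) attains it.

If $T$ is a convex body in the interior of $\Omega$, only the face $F=\Omega$ occurs in Steps 2 and 3, and the points $t$ and $x$ lie in $T$. The same argument gives the constant $A_0$.

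*Step 5: non-Gaussian errors.* Let $T=\Omega$, and use the notation of the proof of (9). By (26) and (27), $\inf_tu_t^2$ is of exact order $\log n$. Since $U\le\inf_tu_t$, the number $1/\eta$ is at most a power of $\log n$, and $N$ has at most $n^C$ points.

By (18), the coefficients of the $\xi_i$ in $\zeta_s$ are at most $\rho/\sigma_i$ in absolute value. Bernstein's inequality gives

$$P(|\zeta_s|>z)\le2e^{-\psi(z)},\qquad\psi(z)=\frac{z^2}{2(1+C\rho z)}.$$

Since $\rho$ is at most a negative power of $n$, we have $\psi(u_s)\ge\frac12\min(u_s^2,\log^2n)-1$ for large $n$. Also $\psi((1+y)z)\ge(1+y)\psi(z)$ for $y\ge0$. With (19), this yields, for some $c>0$,

$$P\Big(\max_{s\in N}|\zeta_s|/u_s>1+y\Big)\le(\log n)^Cn^{-cy}.$$

So $E\max_s(|\zeta_s|/u_s-1)_+\to0$. The error bounds of Lemmas 1 and 2 do not use normality, and they bound the maximal risk by $(1+o(1))\delta^*$. ∎

**Proof of Theorem 3.** Let $\Gamma$ be a cone as in (13) with $\Gamma+\mathbb Re=\Gamma$ for a unit vector $e$, and let $\Gamma^+=\Gamma\cap\{y\cdot e\ge0\}$. We first show that

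$$I(\Gamma^+)\le I(\Gamma)/2,\quad\text{with equality if and only if }\beta\le1.\tag{28}$$

For $\beta\le1$, equality follows from (15). Let $\beta>1$, and let $G$ be a minimizer on $\Gamma$. Averaging $G$ with its reflection in $e^\perp$, we may assume that it is even in the direction $e$. As $G$ is $C^1$, we have $\tau:=G(se)=1+o(s)$ when $s\downarrow0$.

The function $y\mapsto\tau^{-1}G(se+\tau^{1/\beta}y)$ is admissible on $\Gamma^+$. Since $G\ge1/2$ near $0$, there is $c>0$ such that, for small $s$,

$$I(\Gamma^+)\le\tau^{-2-d/\beta}\int_{\Gamma\cap\{y\cdot e\ge s\}}G^2\le(1+o(s))\Big(\frac{I(\Gamma)}2-cs\Big)<\frac{I(\Gamma)}2.$$

This proves (28).

(a) For $d=1$, the only face of positive dimension is $\Omega$. For $d\ge2$, a face of dimension $d-1$ has a half-space $H$ as its tangent cone. Hence

$$\frac A{A_0}\ge\frac{d-1}d\,\frac{I(\mathbb R^d)}{I(H)}\ge\frac{2(d-1)}d,$$

and the second inequality is strict if $\beta>1$. This gives $A>A_0$ except when $d=2$ and $\beta\le1$. In that case the faces of dimensions $1$ and $2$ give the same value $A_0$.

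(b) For a $k$-dimensional face of the cube, $I(\Gamma_F)=I_k:=I(\mathbb R^k\times\mathbb R_+^{d-k})$. By (28), $1/I_1\ge2^{k-1}/I_k\ge k/I_k$ for $1\le k\le d$. So the edges attain the maximum, and $A/A_0=I_d/(dI_1)\ge2^{d-1}/d$. The case of equality also follows from (28).

(c) Let $d=\beta=2$. An admissible $G$ on $\mathbb R^2$ satisfies $\frac12(G(y)+G(-y))\ge1-|y|^2/2$. Hence

$$I(\mathbb R^2)\ge\int(1-|y|^2/2)_+^2\,dy=2\pi/3.$$

Let $g(x)=1-|x|^2/2$ for $|x|\le1$, and $g(x)=(2-|x|)_+^2/2$ for $|x|\ge1$. This function is $C^1$, and the eigenvalues of its Hessian lie in $[-1,1]$. So $G(y)=2g\big((0,1)+y/\sqrt2\big)$ is admissible on $H=\{y_2\ge0\}$. Using $\arccos(1/r)\le\sqrt{2(r-1)}$,

$$I(H)\le4\int_1^2(2-r)^4\,r\arccos(1/r)\,dr\le4\sqrt2\int_0^1(1-v)^4(1+v)\sqrt v\,dv=\frac{16384\sqrt2}{45045}<\frac\pi6.$$

Therefore $A/A_0\ge I(\mathbb R^2)/(2I(H))>2$. ∎

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86, 655–683.

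Bertin, K. (2004a). Minimax exact constant in sup-norm for nonparametric regression with random design. *Journal of Statistical Planning and Inference*, 123, 225–242.

Bertin, K. (2004b). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli*, 10, 873–888.

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections. *Annals of Statistics*, 25, 1691–1708.

Dette, H. and Henze, N. (1989). The limit distribution of the largest nearest-neighbour link in the unit $d$-cube. *Journal of Applied Probability*, 26, 67–80.

Donoho, D. L. (1994a). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields*, 99, 145–170.

Donoho, D. L. (1994b). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

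Fan, J. (1992). Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87, 998–1004.

Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statistics & Probability Letters*, 77, 782–794.

Gaïffas, S. (2009). Uniform estimation of a signal based on inhomogeneous data. *Statistica Sinica*, 19, 427–447.

Gao, W. Y. (2018). Minimax linear estimation at a boundary point. *Journal of Multivariate Analysis*, 165, 262–269.

Gasser, T. and Müller, H. G. (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*, 23–68. Springer, Berlin.

Jetter, K., Stöckler, J. and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, 68, 733–747.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 14, 458–502.

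Karunamuni, R. J. and Alberts, T. (2005). On boundary correction in kernel density estimation. *Statistical Methodology*, 2, 191–212.

Kheireddine, S., Sayah, A. and Yahia, D. (2015). General method of boundary correction in kernel regression estimation. *Afrika Statistika*, 10, 739–750.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to an exact constant. *Theory of Probability and Its Applications*, 38, 737–743.

Penrose, M. D. (2023). Random Euclidean coverage from within. *Probability Theory and Related Fields*, 185, 747–814.

Rice, J. (1984). Boundary modification for kernel regression. *Communications in Statistics – Theory and Methods*, 13, 893–900.

Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. *Communications in Statistics – Theory and Methods*, 14, 1123–1136.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.
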